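# Convergence of Greedy Oriented Progression Characterizes the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask on which feasible regions Greedy Oriented Progression (GOP) converges. GOP follows each stochastic descent direction to the boundary of a convex region and averages the points it hits. We consider Gaussian gradient noise at a fixed batch size. In dimension $d\ge3$, we prove that GOP converges for every smooth strongly convex objective if and only if the region is a Euclidean ball and the noise is isotropic. In that case it minimizes the objective plus an explicit convex regularizer. In every other case, including the hypercube, there is a strongly convex polynomial of degree six on which GOP converges with probability zero. The dimension threshold is sharp: in the plane, with isotropic noise, GOP converges for every convex region and every smooth convex objective. The proofs rest on the observation that noise exposes GOP to the Newtonian gravity of its feasible region.

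## 1. Introduction

For most stochastic gradient methods, the shape of the feasible region has no bearing on whether the iterates converge. Projected SGD with steps of order $1/n$, for instance, finds the minimizer of a smooth strongly convex function on any convex body.

Greedy Oriented Progression (GOP), introduced by Li, Chen and Wu (2026), uses the region differently. It shoots a ray along the negative stochastic gradient and moves a fraction $1/(n+1)$ of the way to the boundary. Every step therefore depends on the region, however far the iterate is from the boundary. For unconstrained problems the user chooses this region, and Li, Chen and Wu recommend a hypercube. This raises a question.

*On which regions does GOP converge for every strongly convex objective?*

We show that, from dimension three on, only the Euclidean ball has this property, and only under isotropic noise.

The reason is that noise does not average out in GOP. A random ray that crosses a long stretch of the region produces a long step. With pure isotropic noise, the mean step is exactly proportional to the gravitational attraction of the region. The algorithm can rest only where the gradient balances this pull, and the balancing gradients form a vector field determined by the region. On a ball, this field is the gradient of a convex function. On any other region it has a strong shear near the boundary, which can destabilize the algorithm.

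### 1.1. Contributions

- **Exact Drift:** We identify the possible limits of GOP. A critical point of the objective can be a limit only if it is also a point of zero gravity.
- **Convergence on the Ball:** We prove global almost sure convergence for all smooth convex objectives, and we identify the limit.
- **Failure Everywhere Else:** For $d\ge3$ and any other convex body or noise covariance, we construct a strongly convex polynomial on which GOP almost surely has no limit. The boundary need not be smooth.
- **Sharp Dimension Threshold:** In the plane, with isotropic noise, GOP converges on every region. Its limit is deterministic for all smooth strongly convex objectives only on the disc.

### 1.2. Related Literature

**Boundary-Averaging Methods.** GOP descends from the algorithm of Frank and Wolfe (1956) and from SMCO (Chen et al., 2026), which works on boxes with population gradients. Li, Chen and Wu (2026) prove local convergence of GOP under an alignment condition on the update. Remark 3.3 shows that this condition cannot hold under Gaussian noise, so their theorems leave our question open.

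**Bias and Nonconvergence.** Other nonlinear functions of stochastic gradients are known to miss the minimizer. Examples include Adam (Reddi et al., 2018; Dereich et al., 2025) and signSGD (Karimireddy et al., 2019). Here the noise is symmetric, and the obstruction comes from the geometry of the region.

**Stochastic Approximation and Potential Theory.** We use the ODE method (Benaïm, 1999) and the nonconvergence theorem of Pemantle (1990). The scheme of proving planar convergence by area contraction, and failure in higher dimensions by instability, follows the work of Benaïm and Hirsch (1999) on fictitious play. The link between radial functions and potentials is classical; see O'Hara (2012). Our main task is to deduce, from convergence of the algorithm, that the Newtonian potential is constant on the boundary. A theorem of Fraenkel (2000) then identifies the ball.

## 2. Preliminaries

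### 2.1. Problem Setting

Let $d\ge2$, and let $\Gamma\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. We minimize $G\in C^\infty(\mathbb R^d)$ over $\Gamma$.

**Assumption 2.1.** (Gaussian Gradient Noise). The mini-batch gradient at step $n$ is $\nabla G(\theta_{n-1})-\Sigma^{1/2}\xi_n$, where $\Sigma\succ0$ is fixed and the $\xi_n$ are i.i.d. $\mathcal N(0,I_d)$.

This assumption holds throughout. The isotropic case is the noise model in Section 4.1 of Li, Chen and Wu (2026). A batch of size $B$ divides $\Sigma$ by $B$.

We call $(\Gamma,\Sigma)$ **round** if $\Gamma$ is a Euclidean ball and $\Sigma=\sigma^2I_d$ for some $\sigma>0$.

### 2.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B(a,r)$ for a closed ball, and $D$ for a Jacobian. The vector $\xi$ is standard Gaussian, with density $\varphi$. Positive constants $c,C$ may change from line to line.

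The Newtonian potential of a body $K$ is the convolution $U$ of $1_K$ with the fundamental solution of $-\Delta$. It belongs to $C^1(\mathbb R^d)$, and
$$\nabla U(x)=\frac1{|S^{d-1}|}\int_K\frac{w-x}{\|w-x\|^d}\,dw .$$

## 3. Theory and Algorithms

### 3.1. The GOP Algorithm

Fix $\theta_0\in\operatorname{int}\Gamma$ and a starting index $n_0\ge1$. Let $Z_n$ be the point where the ray from $\theta_{n-1}$ along the negative mini-batch gradient meets $\partial\Gamma$. The update is
$$\theta_n=\theta_{n-1}+\gamma_n(Z_n-\theta_{n-1}),\qquad \gamma_n=\frac1{n+n_0}.$$
For $n_0=1$ this is Algorithm 1 of Li, Chen and Wu (2026). All iterates are interior points. Our results hold for every choice of $\theta_0$ and $n_0$.

We whiten the noise by setting
$$x_n=\Sigma^{-1/2}\theta_n,\qquad K=\Sigma^{-1/2}\Gamma,\qquad f(x)=G(\Sigma^{1/2}x).$$
Let $L$ be the diameter of $K$. For $x\in K$ and $y\ne0$, let $\rho(x,y)=\max\{t\ge0:x+ty\in K\}$. Then
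$$x_n=x_{n-1}+\gamma_n\rho(x_{n-1},Y_n)Y_n,\qquad Y_n=-\Sigma^{-1}\nabla f(x_{n-1})+\xi_n .$$

Define
$$F(x,p)=\mathbb E[\rho(x,p+\xi)(p+\xi)],\qquad h(x)=F(x,-\Sigma^{-1}\nabla f(x)).$$
The recursion becomes
$$x_n=x_{n-1}+\gamma_n\big(h(x_{n-1})+\zeta_n\big),\tag{1}$$
where the $\zeta_n$ are martingale differences with $\|\zeta_n\|\le2L$.

### 3.2. Analysis of the Updating Mechanism

Our main tool is the function
$$\Lambda(x,p)=\int\rho(x,y)e^{p\cdot y}\varphi(y)\,dy,\qquad\text{which satisfies}\qquad \nabla_p\Lambda=e^{\|p\|^2/2}F. \tag{2}$$

**Lemma 3.1.** *Let $U$ be the Newtonian potential of $K$.*

*(a) $F$ is continuous on $K\times\mathbb R^d$ and smooth on $\operatorname{int}K\times\mathbb R^d$, where $\operatorname{div}_xF=-1$. We have $F(x,0)=\nabla U(x)$. If $\nu$ is an outer normal at $z\in\partial K$, then $\nu\cdot F(z,p)<0$.*

*(b) For interior $x$, the map $F(x,\cdot)$ has exactly one zero $m(x)$. The field $m$ is smooth, and $(p-m(x))\cdot F(x,p)>0$ for $p\ne m(x)$.*

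*(c) For each interior $a$, the quantity $m(x)\cdot(a-x)$ is bounded above on $\operatorname{int}K$.*

**Lemma 3.2.** *Almost surely, the set $\mathcal L$ of limit points of $(x_n)$ is a compact connected subset of $\operatorname{int}K$. Each of its points lies on a solution $x:\mathbb R\to\mathcal L$ of $\dot x=h(x)$.*

A limit of GOP must therefore be a zero of $h$. Equivalently, it must solve
$$\nabla f(x)+\Sigma m(x)=0. \tag{3}$$
Put $M(x)=\nabla_p^2\Lambda(x,m(x))\succ0$ and $P(x)=M(x)\Sigma^{-1}$. Differentiating $F(x,m(x))=0$ shows that, at any solution of (3),
$$Dh=-e^{-\|m\|^2/2}\,P\,(\nabla^2f+\Sigma Dm). \tag{4}$$

**Remark 3.3.** A critical point $\theta^*$ of $G$ can be the limit of GOP with positive probability only if $\nabla U(\Sigma^{-1/2}\theta^*)=0$. Since $\Delta U=-1$ in $\operatorname{int}K$, these points form a null set. This set depends neither on $G$ nor on the batch size.

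Assumption 3.8 of Li, Chen and Wu (2026) requires the drift to have a component of size at least $c'>0$ towards $\theta^*$ throughout a punctured neighborhood of $\theta^*$. Approaching $\theta^*$ from opposite sides shows that no continuous drift can do so. By Lemma 3.1(a), that assumption fails under Gaussian noise.

The next theorem is the core of the paper. It shows that, unless the pair is round, $\Sigma Dm$ is somewhere close to a nonsymmetric matrix of rank one.

**Theorem 3.4.** (Boundary Shear). *Suppose that $(\Gamma,\Sigma)$ is not round, and let $0<\eta<1$. There is a point $z\in\partial K$, with outer unit normal $\nu$, such that the following holds for a sequence $\delta\downarrow0$. At $x=z-\delta\nu$,*
$$\delta\,\Sigma Dm(x)=w\nu^\top+E,$$
*where, with $\Pi=I-\nu\nu^\top$,*
$$\|E\|\le\delta^{1/3},\qquad \|\Pi w\|\ge\delta^\eta,\qquad \max\{\|w\|,\|P(x)\|,\|P(x)^{-1}\|\}\le\delta^{-\eta}.$$

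The idea of the proof is as follows. Without shear, the tangential part of $m$ would settle at a power rate in $\delta$. Since $\|m\|=O(\sqrt{\log(1/\delta)})$, this is a Gaussian rate in $\|m\|$. The balance equation then produces a Laplace transform that decays so fast that it must vanish. This forces gravity to be normal to the boundary, which happens only on a ball.

### 3.3. Theoretical Results on Convergence

For $0\le r<1$, let $\mu(r)$ be the unique real $t$ for which
$$\psi(r,t):=\mathbb E\Big[u_1\Big(\sqrt{1-r^2+r^2u_1^2}-ru_1\Big)\Big]=0,\qquad u=\frac{te_1+\xi}{\|te_1+\xi\|}.$$
Define $b(x)=\int_0^{\|x\|}\mu(r)\,dr$ on the open unit ball.

**Theorem 3.5.** *The function $b$ is smooth and strictly convex. If $\Gamma=\mathcal B(\theta_c,R)$, $\Sigma=\sigma^2I_d$ and $G$ is convex, then $\theta_n$ converges almost surely to the unique minimizer in $\operatorname{int}\Gamma$ of*
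$$G(\theta)+\sigma R\,b\big((\theta-\theta_c)/R\big).$$

**Theorem 3.6.** *Let $d\ge3$, and suppose that $(\Gamma,\Sigma)$ is not round. Then there is a strongly convex polynomial $G$ of degree six, with its minimizer in $\operatorname{int}\Gamma$, such that for every $\theta_0$ and $n_0$,*
$$\mathbb P(\theta_n\text{ converges})=0 .$$
*Consequently, for $d\ge3$, GOP converges almost surely for every smooth strongly convex objective if and only if $(\Gamma,\Sigma)$ is round.*

These examples satisfy Assumptions 3.1, 3.2, 3.4 and 3.5 of Li, Chen and Wu (2026), including Local Radial Alignment. Neither multiple starting points nor a boosted starting index restores convergence.

Finally, the condition $d\ge3$ cannot be dropped.

**Theorem 3.7.** *Let $d=2$ and $\Sigma=\sigma^2I_2$.*

*(a) For every convex body $\Gamma$ and every smooth convex $G$, the sequence $\theta_n$ converges almost surely.*

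*(b) If $\Gamma$ is not a disc, there is a smooth strongly convex $G$ for which each of two distinct points is the limit with positive probability.*

## 4. Conclusion and Discussion

### 4.1. Summary

The feasible region of GOP affects both the location of the limit and its existence. With isotropic Gaussian noise, a ball acts as a convex regularizer of strength proportional to $B^{-1/2}$. In dimension three and above, no other region guarantees convergence, even for strongly convex polynomials.

### 4.2. Future Work

The objective in Theorem 3.6 depends on $\Sigma$, and hence on the batch size. Its minimizer is placed near the boundary, and we give no lower bound on the size of the persistent oscillation. Quantifying that oscillation for the hypercube would show how much it matters in practice. Our results do not cover anisotropic noise in the plane, non-Gaussian noise, or Adam-GOP.

## A. Theory and Proofs

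### A.1. Results from the Literature

**(R1)** (McMullen, 1974). Almost every boundary point of a convex body, with respect to surface measure, lies on a ball of positive radius contained in the body.

**(R2)** (Fraenkel, 2000; see Theorem A in Lu and Zhu, 2011). If the Newtonian potential of a bounded domain in $\mathbb R^d$, $d\ge2$, is constant on its boundary, then the domain is a ball. No boundary regularity is required.

**(R3)** (Pemantle, 1990, Theorem 1). Consider (1) with $\gamma_n\asymp1/n$ and bounded martingale differences. Suppose that $h$ is $C^2$ near a zero $a$, and that $Dh(a)$ has an eigenvalue with positive real part. Suppose also that $\mathbb E[(\zeta_n\cdot e)^+\mid\mathcal F_{n-1}]\ge c$ for all unit vectors $e$ whenever $x_{n-1}$ is near $a$. Then $\mathbb P(x_n\to a)=0$.

**(R4)** (Benaïm, 1999, Proposition 4.1 and Theorems 5.7 and 6.15). Let $X$ be a smooth Lipschitz vector field on $\mathbb R^2$ with negative divergence. Suppose that a bounded sequence satisfies $x_n=x_{n-1}+\alpha_nX(x_{n-1})+\varepsilon_n$, where $0<\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum\varepsilon_n$ converges. Then every limit point of the sequence is a zero of $X$.

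**(R5)** (Bochnak et al., 1998, Sections 2.2 and 2.6). Sets defined by first-order formulas over the real field are semialgebraic. A positive semialgebraic function on $[1,\infty)$ is at least $R^{-k}$ at all large $R$, for some integer $k\ge1$.

### A.2. Proof of Lemma 3.1

*Proof.* (a) Let $\pi_p$ be the density of $(p+\xi)/\|p+\xi\|$ on the unit sphere. It is positive and jointly smooth. Polar coordinates centered at $x$ give
$$F(x,p)=\int_{S^{d-1}}\rho(x,u)\,u\,\pi_p(u)\,du=\int_Kk_p(w-x)\,dw,\qquad k_p(y)=\pi_p\Big(\frac y{\|y\|}\Big)\frac y{\|y\|^d}.$$
The kernel is locally integrable, locally uniformly in $p$, so $F$ is continuous.

For smoothness at an interior point, split $k_p$ by a smooth cutoff near the origin. The inner part contributes a term that is locally independent of $x$, and the outer part is a smooth kernel.

The field $k_p$ is divergence free away from the origin and has unit flux through spheres centered there. Its divergence is therefore the Dirac mass, and $\operatorname{div}_xF=-1$. The remaining two claims can be read from the integral.

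(b) We have $\operatorname{dist}(x,\partial K)/\|y\|\le\rho(x,y)\le L/\|y\|$. Hence, for interior $x$, the function $\Lambda(x,\cdot)$ is finite and coercive, and its Hessian is positive definite. Let $m(x)$ be its minimizer. The claims follow from (2) and the implicit function theorem.

(c) Minimality gives
$$\Lambda(x,m(x))\le\Lambda(x,0)\le L\,\mathbb E\|\xi\|^{-1}=:C_0. \tag{5}$$
Take $\mathcal B(a,r)\subset K$. On $\mathcal B(a-x,r)$ we have $\rho(x,\cdot)\ge1$ and $\varphi\ge c$. Integrating over this ball and applying Jensen's inequality gives $C_0\ge c\,e^{m(x)\cdot(a-x)}$. □

### A.3. Proof of Lemma 3.2

*Proof.* The martingale $\sum\gamma_n\zeta_n$ converges almost surely, and we work on this event. The steps tend to zero, so $\mathcal L$ is compact and connected.

Interpolate $(x_n)$ linearly on the time scale $\sum_{k\le n}\gamma_k$. The resulting path is $L$-Lipschitz. Given $x_{n_j}\to z$, shift the path so that $x_{n_j}$ occurs at time zero. By the Arzelà–Ascoli theorem, a subsequence of these shifts converges locally uniformly to a path $x:\mathbb R\to\mathcal L$ with $x(0)=z$. Since $h$ is continuous and $\sum\gamma_n\zeta_n$ converges, this path solves $\dot x=h(x)$.

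Suppose that $z\in\partial K$, with outer normal $\nu$. Then $\nu\cdot x(t)$ is maximal at $t=0$, so $\nu\cdot h(z)=0$. This contradicts Lemma 3.1(a). □

### A.4. Proof of Theorem 3.4

*Proof.* Call $z\in\partial K$ *regular* if $\mathcal B(z-r\nu,r)\subset K$ for some $r>0$ and some unit vector $\nu$. In that case $\nu$ is the unique outer unit normal at $z$.

Fix a regular point $z$. Write $x=z-\delta\nu$, $m=m(x)$ and $T=\log(1/\delta)$, where $\delta$ is small. Constants may depend on $z$.

The function $\rho(\cdot,y)$ is concave and nonnegative on $K$. Therefore
$$|\rho(x'+sv,y)-\rho(x',y)|\le s\,\rho(x',y)\qquad\text{if }x'\pm v\in K\text{ and }0\le s\le1. \tag{6}$$

**Step 1: Upper bounds.** Since $\rho(x,y)\ge\delta/\|y\|$, inequality (5) and Jensen's inequality give
$$\delta e^{\|m\|^2/2}\le C_0(\|m\|+\sqrt d). \tag{7}$$
In particular, $\|m\|\le C\sqrt T$ and $\delta\le Ce^{-\|m\|^2/4}$.

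If $\|p\|\le T/4$ and $\|y\|>T$, then $e^{p\cdot y}\varphi(y)\le e^{-\|y\|^2/4}$. The region $\|y\|>T$ thus contributes $O(\delta)$ to each of the $y$-integrals below. Together with (5), this yields
$$\int\rho(x,y)\|y\|^je^{m\cdot y}\varphi(y)\,dy\le CT^j,\qquad j=1,2. \tag{8}$$
Hence $\|M\|\le CT^2$.

On the set $(K-x)/T$ we have $\rho(x,\cdot)\ge1$ and $e^{m\cdot y}\varphi(y)\ge c$. Therefore
$$M\succeq cT^{-d-2}\int_{K-x}yy^\top dy\succeq cT^{-d-2}I .$$

Now differentiate the identity $\nabla_p\Lambda(x,m(x))=0$. By (6) and (8),
$$\|Dm(x)v\|\le CT^{d+3}\qquad\text{whenever }x\pm v\in K.$$
This applies to $v=\delta\nu$, and to every $v\perp\nu$ of length $\sqrt{r\delta}$. Set
$$w=\delta\,\Sigma Dm(x)\nu,\qquad E=\delta\,\Sigma Dm(x)\Pi .$$
Then $\|w\|\le CT^{d+3}$ and $\|E\|\le C\sqrt\delta\,T^{d+3}$.

All the asserted bounds now hold for small $\delta$, except possibly the lower bound on $\|\Pi w\|$. If the theorem fails, then at every regular point
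$$\|\Pi w\|<\delta^\eta\qquad\text{for all small }\delta. \tag{9}$$
We assume (9) and prove that $(\Gamma,\Sigma)$ is round.

**Step 2: The tangential part settles.** We have $\frac{d}{d\delta}\Pi\Sigma m=-\Pi w/\delta$. By (9),
$$\Sigma m=q_0+\lambda(\delta)\nu+O(\delta^\eta)$$
for a fixed $q_0\perp\nu$ and a continuous function $\lambda$.

Since $F$ is continuous and $F(z,\cdot)$ has no zero, $\|m\|\to\infty$ as $\delta\downarrow0$. Thus $\lambda\to+\infty$ or $\lambda\to-\infty$. Divide the bound in Lemma 3.1(c) by $|\lambda|$. In the limit, $\pm\Sigma^{-1}\nu\cdot(a-z)\le0$ for every interior $a$, where the sign is that of $\lambda$.

So $\pm\Sigma^{-1}\nu$ is an outer normal at $z$. It follows that **$\nu$ is an eigenvector of $\Sigma$** and that the sign is positive. Consequently,
$$m=p+O(\delta^\eta),\qquad p=a_0+t\nu,$$
where $a_0\perp\nu$ is fixed, and $t=m\cdot\nu$ is continuous in $\delta$ and tends to $+\infty$.

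Call a quantity *negligible* if it is $O(\delta^c)$ for some $c>0$. By (7), a negligible quantity is $O(e^{-c't^2})$ for some $c'>0$, and
$$\delta e^{\|p\|^2/2}\le Ct\le CT. \tag{10}$$
For $\|y\|\le T$, we have $e^{p\cdot y}=e^{m\cdot y}(1+O(\delta^\eta T))$. Since $\nabla_p\Lambda(x,m)=0$, estimate (8) shows that
$$\int\rho(x,y)\,y\,e^{p\cdot y}\varphi(y)\,dy\quad\text{is negligible.} \tag{11}$$

**Step 3: The balance equation at the boundary.** Write $y=u+s\nu$ with $u\perp\nu$, and put $\epsilon=\delta^{1/4}$. We split the region $\|y\|\le T$ into three parts.

*Nearly tangent rays: $|s|\le\epsilon$.* Here $\|\rho y\|\le L$ and $e^{p\cdot y}\le Ce^{a_0\cdot u}$. This part contributes $O(\epsilon)$, whether the ray starts at $x$ or at $z$.

*Inward rays: $s<-\epsilon$.* Let $e=y/\|y\|$, $\beta=\epsilon/T$ and $z'=z+r\beta e$. The squared distance from $z'$ to $z-r\nu$ is at most $r^2(1-\beta^2)$. Hence $\mathcal B(z',r\beta^2/2)\subset K$. By (6),
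$$|\rho(x,e)-\rho(z,e)|=|\rho(z'-\delta\nu,e)-\rho(z',e)|\le\frac{2L\delta}{r\beta^2}=O(\sqrt\delta\,T^2).$$
On this part $e^{p\cdot y}\le e^{a_0\cdot u}$. Replacing $x$ by $z$ in (11) therefore causes a negligible error.

*Outward rays: $s>\epsilon$.* The supporting hyperplane at $z$ gives $\rho(x,y)\le\delta/s$. For a lower bound, put $\kappa=\sqrt\delta\,T^2/r$. Then
$$x+(1-\kappa)\frac\delta s\,y=z-\kappa\delta\nu+u',\qquad u'\perp\nu,\qquad \|u'\|^2\le(\delta T/\epsilon)^2=r\kappa\delta .$$
This point lies in the inscribed ball, so $\rho(x,y)\ge(1-\kappa)\delta/s$. Thus $\|\rho(x,y)y-\delta y/s\|\le\kappa\delta T/\epsilon$.

The weight $e^{p\cdot y}\varphi(y)$ has total mass $e^{\|p\|^2/2}\le CT/\delta$. Replacing $\rho(x,y)$ by $\delta/s$ therefore causes an error of $O(\delta^{1/4}T^4)$. After this replacement, the range $\epsilon<s\le1$ contributes $O(\delta^{3/4}Te^t)$, which is negligible because $t\le C\sqrt T$.

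To combine the three parts, define for $s>0$
$$A(s)=\int_{\nu^\perp}u\,\rho(z,u-s\nu)\,e^{a_0\cdot u}\varphi(u-s\nu)\,du,$$
$$A_0(s)=\int_{\nu^\perp}s\,\rho(z,u-s\nu)\,e^{a_0\cdot u}\varphi(u-s\nu)\,du .$$
Both functions are bounded, and $A_0>0$. Let $g\sim\mathcal N(0,1)$ and put $J(t)=\mathbb E[(t+g)^{-1};\,t+g>1]$. With hats denoting Laplace transforms, (11) becomes
$$\hat A(t)-\hat A_0(t)\nu+\delta e^{\|p\|^2/2}\Big(J(t)a_0+\mathbb P(t+g>1)\,\nu\Big)=O(e^{-ct^2}).$$

The normal component and (10) give $\delta e^{\|p\|^2/2}=\hat A_0(t)+O(e^{-ct^2})$. Substituting this into the tangential component, we obtain
$$\hat A(t)+J(t)\hat A_0(t)\,a_0=O(e^{-ct^2}). \tag{12}$$
This holds for all large $t$, because $t(\delta)$ is continuous and tends to infinity.

**Step 4: Gravity is normal to the boundary.** Fix $S>0$. Apply the identity $1/s=\int_0^Se^{-\lambda s}d\lambda+e^{-Ss}/s$ with $s=t+g$. By the Cauchy–Schwarz inequality, $\mathbb E[e^{-\lambda(t+g)};\,t+g\le1]=O(e^{-ct^2})$ uniformly for $0\le\lambda\le S$. Hence
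$$J(t)=\int_0^Se^{-t\lambda}e^{\lambda^2/2}\,d\lambda+O(e^{-St}).$$

Define
$$W(s)=A(s)+a_0\int_0^{s}A_0(s-\lambda)e^{\lambda^2/2}\,d\lambda .$$
Truncating the integral at $\lambda=S$ gives a bounded function that agrees with $W$ on $[0,S]$. By (12), its Laplace transform is $O(e^{-St})$. It follows that
$$\Psi(\omega)=\int_0^SW(s)e^{\omega(S-s)}\,ds$$
is bounded on the positive real axis.

Each coordinate of $\Psi$ is entire, of exponential type, and bounded on $\operatorname{Re}\omega\le0$. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded everywhere, hence constant. It tends to zero as $\omega\to-\infty$, so $\Psi\equiv0$. Thus $W=0$ almost everywhere on $[0,S]$, for every $S$.

The function $A$ is bounded. The integral in the definition of $W$ is at least $e^{(s-1)^2/2}\int_0^1A_0$ for $s\ge1$, which tends to infinity. Therefore $a_0=0$, and $A=0$ almost everywhere. Since $\rho(z,y)=0$ when $y\cdot\nu>0$, we conclude that
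$$\Pi\nabla U(z)=\Pi F(z,0)=\int_0^\infty A(s)\,ds=0 .$$

**Step 5: Rigidity.** By (R1), the tangential gradient of $U$ vanishes almost everywhere on the connected Lipschitz surface $\partial K$. So $U$ is constant on $\partial K$, and (R2) shows that $K$ is a ball.

Every boundary point is then regular. By Step 2, every unit vector is an eigenvector of $\Sigma$. Hence $\Sigma$ is scalar and $\Gamma=\Sigma^{1/2}K$ is a ball, contrary to the hypothesis. □

### A.5. Proof of Theorem 3.5

*Proof.* Use the coordinate $x=(\theta-\theta_c)/R$ and the objective $f(x)=G(\theta_c+Rx)/(\sigma R)$. This reduces the claim to the unit ball with $\Sigma=I$.

There $\psi(r,t)=e_1\cdot F(re_1,te_1)$. By orthogonal symmetry and Lemma 3.1(b), the function $\mu$ is well defined, $\mu(0)=0$, and $m(re)=\mu(r)e$ for unit vectors $e$. Thus $\nabla b=m$, and $b$ is smooth.

Since $\psi(r,0)=-r/d$, Lemma 3.1(b) gives $\mu\ge0$. Moreover,
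$$\partial_r\psi=-\mathbb E[u_1^2]-r\,\mathbb E\Bigg[\frac{u_1(1-u_1^2)}{\sqrt{1-r^2+r^2u_1^2}}\Bigg].$$
For $t\ge0$, we have $\pi_{te_1}(u)\ge\pi_{te_1}(-u)$ whenever $u_1\ge0$. The second expectation is then nonnegative, so $\partial_r\psi<0$. By (2), $\partial_t\psi>0$ at $t=\mu(r)$. Hence $\mu'>0$, and $b$ is strictly convex.

Lemma 3.1(a) forces $\mu(r)\to\infty$ as $r\uparrow1$. The function $V=f+b$ therefore has a unique interior minimizer $x_*$. Applying Lemma 3.1(b) with $p=-\nabla f(x)$ gives
$$\nabla V(x)\cdot h(x)<0\qquad\text{for }x\ne x_*.$$

Let $x:\mathbb R\to\mathcal L$ be a solution given by Lemma 3.2. Then $V(x(t))$ is bounded and nonincreasing, so its derivative tends to zero along some sequence $t_k\to-\infty$. By compactness of $\mathcal L$, $x(t_k)\to x_*$. Thus $V(x(t))\le V(x_*)$ for all $t$, and $\mathcal L=\{x_*\}$. □

### A.6. Proof of Theorem 3.6

Let $\mathcal U$ be the set of pairs $(P,Q)$ of real $d\times d$ matrices, with $P$ invertible, for which some symmetric $H\succ0$ satisfies:

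(i) $sH+Q$ is invertible for every $s\ge1$;

(ii) $P(H+Q)$ has an eigenvalue with negative real part.

Condition (i) says that $H^{-1}Q$ has no eigenvalue in $(-\infty,-1]$, so $\mathcal U$ is open. It is also semialgebraic, and it is invariant under positive scaling of $Q$.

**Lemma A.1.** *If $d\ge3$, $P$ is invertible, and $w,\nu$ are linearly independent, then $(P,w\nu^\top)\in\mathcal U$.*

*Proof.* Take $e\ne0$ orthogonal to $w$ and $\nu$. This is where $d\ge3$ is used.

The open cone $\{v:v\cdot\nu<0<v\cdot w\}$ is nonempty, so it contains a vector $v$ with $e^\top P^{-1}v\ne0$. Scale it so that $v\cdot\nu=-1$. Choose $\ell$ with $\ell\cdot w=-1$ and $\ell\cdot\nu>1/(v\cdot w)$. After adding a multiple of $e$ to $\ell$, we may also assume that $\ell^\top P^{-1}v>0$.

Let $V=[v,\ell]$ and $W=[w,\nu]$. The $2\times2$ matrix $V^\top W$ is symmetric and positive definite. Let $\Pi_V$ be the orthogonal projection onto $\{v,\ell\}^\perp$, and set
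$$H_0=W(V^\top W)^{-1}W^\top+\Pi_V .$$
Then $H_0\succ0$, $H_0v=w$ and $H_0\ell=\nu$.

By the matrix determinant lemma,
$$\chi(s,\lambda):=\frac{\det(sH_0+w\nu^\top-\lambda P^{-1})}{\det(sH_0-\lambda P^{-1})}=1+\nu^\top(sH_0-\lambda P^{-1})^{-1}w .$$
We have $\chi(s,0)=1-1/s$ and $\partial_\lambda\chi(1,0)=\ell^\top P^{-1}v>0$. By the implicit function theorem, $\chi(s_0,\cdot)$ has a negative root when $s_0$ is slightly larger than $1$. The matrix $H=s_0H_0$ satisfies (i) and (ii). □

*Proof of Theorem 3.6.*

**Step 1: An unstable linearization.** For $R\ge1$, let $\mathcal K_R$ consist of the pairs $(P,w\nu^\top)$ with
$$\|\nu\|=1,\qquad \max\{\|w\|,\|P\|,\|P^{-1}\|\}\le R,\qquad \|w-(w\cdot\nu)\nu\|\ge1/R .$$
By Lemma A.1, $\mathcal K_R$ is a compact subset of $\mathcal U$. Its distance to the complement of $\mathcal U$, in the maximum of the two operator norms, is a positive semialgebraic function of $R$. By (R5), this distance is at least $R^{-k}$ for large $R$.

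Apply Theorem 3.4 with $\eta=1/(4k)$, and take $R=\delta^{-\eta}$. For small $\delta$ in the resulting sequence, $\|E\|\le\delta^{1/3}<R^{-k}$. Hence there is an interior point $a$ such that $(P(a),Q)\in\mathcal U$, where $Q=\Sigma Dm(a)$. Fix a matrix $H$ satisfying (i) and (ii).

**Step 2: The objective.** With $v=x-a$ and a large parameter $N$, define
$$f(x)=-v^\top\Sigma m(a)+\frac12v^\top Hv+\frac{N^2}4(v^\top Hv)^2+\frac{N^3}6(v^\top\Sigma v)^3 .$$
This polynomial is strongly convex. Its minimizer satisfies $f\le f(a)=0$, so $cN^2\|v\|^4\le C\|v\|$ there. The minimizer therefore tends to $a$, and it is interior for large $N$.

Equation (3) reads
$$sHv+s'\Sigma v+\Sigma\big(m(x)-m(a)\big)=0, \tag{13}$$
where $s=1+N^2v^\top Hv$ and $s'=N^3(v^\top\Sigma v)^2$. It is solved by $v=0$. We claim that, for large $N$, there is no other solution.

Suppose that nonzero solutions exist along a sequence $N\to\infty$. Multiply (13) by $v^\top\Sigma^{-1}$ and apply Lemma 3.1(c). This gives $cN^3\|v\|^6\le CN^2$, so $v\to0$. Taylor expansion of $m$ at $a$ then gives
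$$(sH+s'\Sigma+Q)v=O(\|v\|^2).$$
Taking the inner product with $v$ shows that $s$ is bounded. Hence $\|v\|=O(1/N)$ and $s'=O(1/N)$.

Along a subsequence, $v/\|v\|\to e$ and $s\to s_\infty\ge1$. In the limit, $(s_\infty H+Q)e=0$. This contradicts (i) and proves the claim.

**Step 3: Nonconvergence.** Fix such a large $N$, and let $G(\theta)=f(\Sigma^{-1/2}\theta)$. By Lemma 3.2, $a$ is almost surely the only possible limit of $(x_n)$.

Since $\nabla^2f(a)=H$, formula (4) and condition (ii) show that $Dh(a)$ has an eigenvalue with positive real part.

Given $x_{n-1}=x$, the boundary point that is hit has support $\partial K$, which lies in no hyperplane. So $\mathbb E[(\zeta_n\cdot e)^+\mid x_{n-1}=x]$ is positive for every unit vector $e$. This quantity does not depend on $n$ and is continuous in $(x,e)$. It is therefore bounded away from zero for $x$ near $a$.

By (R3), $\mathbb P(x_n\to a)=0$. The equivalence stated in the theorem now follows from Theorem 3.5. □

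### A.7. Proof of Theorem 3.7

Dividing $G$ by $\sigma$, we may assume that $\Sigma=I$.

*Proof of (a).*

**Step 1: All limit points are zeros of $h$.** Put $p=-\nabla f(x)$ and
$$\tilde h(x)=e^{\|p\|^2/2}h(x)=\nabla_p\Lambda(x,p).$$
By Lemma 3.1(a) and the convexity of $f$,
$$\operatorname{div}\tilde h=-e^{\|p\|^2/2}-\operatorname{tr}\big(\nabla_p^2\Lambda\,\nabla^2f\big)<0\qquad\text{in }\operatorname{int}K. \tag{14}$$

Fix a path on which $\sum\gamma_n\zeta_n$ converges. To apply (R4), we extend $\tilde h$ from a neighborhood of $\mathcal L$ to the whole plane. For small $\epsilon>0$, the closed $2\epsilon$- and $4\epsilon$-neighborhoods $K_1,K_2$ of the convex hull of $\mathcal L$ lie in $\operatorname{int}K$. Let $\chi\in C_c^\infty(\operatorname{int}K)$ equal $1$ on $K_2$.

Let $\phi$ be a mollification of $\operatorname{dist}(\cdot,K_1)^2$ at scale $\epsilon$. This function is convex, has a Lipschitz gradient, and vanishes near $\mathcal L$. It satisfies $\Delta\phi\ge2$ outside $K_2$. For large $C$, the field $X=\chi\tilde h-C\nabla\phi$ has negative divergence everywhere and equals $\tilde h$ near $\mathcal L$.

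For large $n$, recursion (1) has the form in (R4), with $\alpha_n=\gamma_ne^{-\|\nabla f(x_{n-1})\|^2/2}$ and $\varepsilon_n=\gamma_n\zeta_n$. Hence $h=0$ on $\mathcal L$.

**Step 2: The limit set is one point.** Call an open disc $O$, with closure in $\operatorname{int}K$, *good* if there is a smooth function $I$ near $\overline O$ that satisfies $\nabla I\cdot h=0$ and is injective on the zeros of $h$ in $O$. Choose countably many good discs that cover the union of all good discs. For each chosen disc, the tail of the series
$$\sum_n1\{x_{n-1}\in O\}\big(I(x_n)-I(x_{n-1})\big) \tag{15}$$
converges almost surely. Indeed, its nonzero terms equal $\gamma_n\nabla I(x_{n-1})\cdot\zeta_n$ up to an error of order $\gamma_n^2$.

Suppose that $\mathcal L$ has more than one point. By (14), $\operatorname{div}h<0$ on $\mathcal L$. Near any point of $\mathcal L$, some coordinate $h_i$ therefore has nonzero gradient, and $\mathcal L$ lies locally on the smooth curve $\{h_i=0\}$. Being compact and connected, $\mathcal L$ contains an open arc of this curve.

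Near a point $x_*$ of that arc, we can write $h=h_iX'$ with $X'$ smooth. Since $X'\cdot\nabla h_i=\operatorname{div}h\ne0$ at $x_*$, the field $X'$ is transverse to the arc. A flow box for $X'$ provides a function $I$ as above. So $x_*$ lies in a good disc, and hence in one of the chosen discs $O$.

Take a closed disc in $O$, centered at $x_*$, that does not contain all of $\mathcal L$. The iterates make infinitely many excursions from points tending to $x_*$ until their first exit from this disc. A subsequence of the exit points converges to some $x'\in\mathcal L\cap O$ with $x'\ne x_*$. Convergence of (15) gives $I(x')=I(x_*)$, which contradicts injectivity. □

*Proof of (b).*

**Step 1: Two stable zeros.** Apply Theorem 3.4 with $\eta=1/20$, and put $v=\Pi w/\|\Pi w\|-\delta^{3\eta}\nu$. For small $\delta$ in the resulting sequence,
$$\delta\,v^\top Dm\,v\le-\delta^{3\eta}(\delta^\eta-\delta^{2\eta})+2\delta^{1/3}<0 .$$
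Hence there are interior points $a_1\ne a_2$ with $(m(a_1)-m(a_2))\cdot(a_1-a_2)<0$.

Let
$$\phi(x)=\epsilon\sum_{i=1}^2\sqrt{\epsilon^4+\|x-a_i\|^2}.$$
This function is convex, with $\|\nabla\phi\|\le2\epsilon$ and $\nabla^2\phi(a_i)\succeq I/\epsilon$. For small $\epsilon$, the vectors $g_i=-m(a_i)-\nabla\phi(a_i)$ satisfy $(g_1-g_2)\cdot(a_1-a_2)>0$. Some positive definite matrix therefore maps $a_1-a_2$ to $g_1-g_2$. This gives a strongly convex quadratic $q$ with $\nabla q(a_i)=g_i$.

Take $f=q+\phi$. Both points $a_i$ solve (3). For small $\epsilon$, the symmetric part of $\nabla^2f+Dm$ is positive definite at each of them. By (4), the function
$$V_i(x)=(x-a_i)^\top M(a_i)^{-1}(x-a_i)$$
satisfies $\nabla V_i\cdot h\le-cV_i$ in a neighborhood of $a_i$.

**Step 2: Each zero is the limit with positive probability.** Stopped on leaving this neighborhood, $V_i(x_n)+C\sum_{k>n}\gamma_k^2$ is a nonnegative supermartingale. By the maximal inequality, a path that is close enough to $a_i$ at a late enough time stays in the neighborhood with probability at least $1/2$. On that event, $V_i(x_n)$ converges and $\sum\gamma_nV_i(x_{n-1})<\infty$ almost surely, so $x_n\to a_i$.

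It remains to reach $a_i$ at a late time. If every $Y_k$ points from $x_{k-1}$ towards $a_i$, with any direction allowed when these points coincide, then
$$\|x_k-a_i\|\le\max\{(1-\gamma_k)\|x_{k-1}-a_i\|,\ \gamma_kL\},$$
and so $x_k\to a_i$. The vector $(Y_1,\dots,Y_n)$ has a positive density, and $x_n$ depends continuously on it wherever all $Y_k\ne0$. Thus every neighborhood of $a_i$ contains $x_n$ with positive probability for all large $n$. This proves that $\mathbb P(x_n\to a_i)>0$ for $i=1,2$. □
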